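# A Short Proof of the Bicriteria Bound for Budget Constrained Connected Medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Budget Constrained Connected Median Problem* we look for a cheapest subtree of an undirected graph such that the service distances from all vertices to the subtree sum to at most a given budget. Costs and distances are nonnegative and need not be related. Konjevod, Krumke and Marathe showed that, if the budget may be exceeded by a factor $1+\epsilon$, the optimum cost on $n$ vertices can be approximated within $(1+1/\epsilon)\,O(\log^3 n\log\log n)$.

We give a short, self-contained proof of their theorem. It combines the recursive greedy method of Chekuri and Pál with a greedy cover by balls of a fixed radius, and it needs no linear program, tree embedding or randomization. For $0<\epsilon\le 1$ it gives the smaller cost factor $O(\log^2 n\,\log(n/\epsilon))$ in deterministic polynomial time.

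## 1. Introduction and Overview

A network operator who builds a backbone pays for the backbone links and for the access of every site to the backbone. A larger backbone raises the first expense and lowers the second. The same trade-off arises when copies of a database are placed at sites that must remain connected to one another. It is natural to fix a budget for access and to ask for the cheapest backbone that meets it.

In graph terms, the backbone is a subtree, and each vertex is served by its nearest tree vertex. Konjevod, Krumke and Marathe [15] studied this problem and proved a polylogarithmic bicriteria bound for general graphs. Their proof reduces the problem to rounding a linear program for group Steiner trees. Most of the difficulty lies in that rounding theorem, which they take from [7].

We prove the bound directly. A tour of an optimal tree can be imitated by cutting it in half and imitating the two halves recursively, one after the other. Trying every vertex as the cut point takes quasi-polynomial time [9]. We instead try a family of balls, one of which contains the whole current piece of the tour. If the balls are chosen greedily, a single counting inequality shows that the entire recursion has $O(n^3)$ calls.

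Section 2 gives the definitions. Section 3 states the result and compares the argument with earlier ones. Section 4 contains the complete proof.

## 2. Problem Definition and Preliminaries

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices and $m$ edges. All input numbers are nonnegative rationals written in binary. Logarithms are to base two.

**Definition 1** (Budget Constrained Connected Median Problem, BCCMED). We are given $G$, edge weights $c$ and $d$, and a budget $B$. Write $d(w,v)$ for the distance between $w$ and $v$ under $d$. A subtree $T$ of $G$ is *feasible* if
$$\operatorname{median}_d(T):=\sum_{w\in V}\ \min_{v\in T}d(w,v)\le B .$$
The task is to find a feasible subtree minimizing $c(T):=\sum_{e\in T}c(e)$.

Every spanning tree is feasible. We fix an optimal tree $T^*$ and put $\mathrm{OPT}:=c(T^*)$.

**Definition 2** (Bicriteria Approximation). An *$(\alpha,\beta)$-approximation algorithm* for BCCMED runs in polynomial time and returns a subtree $T$ with $\operatorname{median}_d(T)\le\alpha B$ and $c(T)\le\beta\cdot\mathrm{OPT}$.

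## 3. Summary of Results and Related Work

We prove the following for BCCMED on general graphs.

1. For $0<\epsilon\le1$ there is a deterministic $(1+\epsilon,\ O(\log^2 n\,\log(n/\epsilon)))$-approximation algorithm. Its running time is polynomial in the input size and $\log(1/\epsilon)$ (Theorem 6).
2. Consequently, for every fixed $\epsilon>0$ there is a deterministic $(1+\epsilon,\ (1+1/\epsilon)\,O(\log^3 m\log\log m))$-approximation algorithm (Corollary 7). This is the main theorem of [15], numbered Theorem 12 there.

The hardness results of [15] and its approximation scheme for trees are separate from that theorem, and we do not treat them. We compare our tree with the integral optimum and make no claim about integrality gaps.

### 3.1. Relationship to the Group Steiner Tree problem

In the *Group Steiner Tree Problem* one seeks a cheapest tree meeting each of $k$ given vertex sets. Following Ravi and Salman [17], the proof in [15] solves a linear program with exponentially many constraints and obtains such sets by the filtering method of Lin and Vitter [16]. It then applies the algorithm of Charikar et al. [7]. That algorithm rests on approximating a metric by trees, on the dependent rounding of Garg, Konjevod and Ravi [13], and on derandomizing both.

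Later work improved these components. The tree embedding can be replaced by that of Fakcharoenphol, Rao and Talwar [11], or by the multi-embeddings of Bartal and Mendel [4] and Bartal [3]. A group Steiner problem on a tree then remains to be solved. Chekuri, Even and Kortsarz [8] solve it without linear programming, and Călinescu and Zelikovsky [6] extend their method to polymatroids. These two algorithms still need a tree embedding on general graphs, and they lose an additional small power of $\log n$.

Three recent papers work directly on the graph.

- Chen and Zhu [10] encode walks in an auxiliary acyclic graph, using prices on splitting vertices, and round a flow in that graph.
- Hajiaghayi and Yun [14] obtain the ratio $O(\log n\log k)$ from a compressed representation of tours and a search that shares recursive calls by exchanging histories.
- Belgi and Nutov [5] develop these exchanges into an $O(\log n)$-approximation for submodular orienteering, improving on Rohwedder's decomposition algorithm [18]. Their proof also uses a credit rule for rewards and a discretization and repair of lengths.

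These methods give better ratios than ours. In particular, using [5, Theorem 3] in place of our Lemma 4 would save a factor $\log n$. Our contribution is the simplicity of the complete argument: the two elementary Lemmas 3 and 4 replace the embedding and rounding of the older proofs, and the encodings and history exchanges of the newer ones.

### 3.2. Related Work

The ingredients of our proof have earlier sources. The two successive greedy calls, and their analysis in Lemma 4(b), are due to Chekuri and Pál [9]. Repeating a maximization routine to obtain a cover is standard; see Wolsey [19] and [9].

Recording a ball while deleting only its inner part is familiar from the sparse covers of Awerbuch and Peleg [2]. Bartal and Mendel [4] applied recursively overlapping clusters to group Steiner trees. Centering a cluster at a most populous ball, and tracking the largest ball size across scales, are devices from metric Ramsey theory and clan embeddings [1, 3, 12]. Lemma 3 is a version of that argument in which no radius has to be selected.

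What we add is the observation that recursive greedy can branch over these clusters in place of midpoints. This makes it polynomial at the price of a factor $O(\log n)$ in length. None of the cited results is assumed below.

## 4. Approximation Algorithm on General Graphs

Let $0<\epsilon\le1$. We begin by normalizing the two objectives.

**Construction cost.** First test a spanning tree of each component of the subgraph $(V,\{e:c(e)=0\})$. If $\mathrm{OPT}=0$, one of these trees is feasible, and we return it. Otherwise clear denominators, so that $c$ is integral and $\mathrm{OPT}\ge1$.

The algorithm makes one *trial* for each vertex $r$ and each power of two $L$ with $1\le L\le 2c(E)$. In some trial we have
$$r\in T^*\qquad\text{and}\qquad \mathrm{OPT}\le L\le 2\,\mathrm{OPT}. \tag{1}$$
Within a trial, give each edge the length
$$\ell(e):=1+n\,c(e)/L,$$
and let $\delta$ be the shortest-path metric of $G$ under $\ell$. Distinct vertices are at distance at least one. We always measure $\delta$ in the whole graph, even when working with a subset of $V$.

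A *route* in $X\subseteq V$ is a nonempty finite sequence of vertices of $X$, with repetitions allowed. Its *length* is the sum of the $\delta$-distances between consecutive terms. A *$j$-route* is a route of length less than $2^j$. In set expressions, a route stands for its set of vertices.

**Service cost.** Put $p(w,v):=\min\{3,\ d(w,v)/B\}$. If $B=0$, this means $p(w,v)=0$ when $d(w,v)=0$, and $p(w,v)=3$ otherwise. For nonempty $S\subseteq V$ let
$$p(w,S):=\min_{v\in S}p(w,v),\qquad F(S):=\sum_{w\in V}p(w,S).$$
Then $F(S)\le3n$ for all such $S$, and $F(V(T^*))\le1$. The *gain* from adding a nonempty set $A$ to $S$ is
$$g(A\mid S):=F(S)-F(S\cup A)=\sum_{w\in V}\max\{0,\ p(w,S)-p(w,A)\}.$$
The last expression shows that the gain is nonnegative, nondecreasing in $A$, and nonincreasing in $S$. By definition,
$$g(A\cup A'\mid S)=g(A\mid S)+g(A'\mid S\cup A). \tag{2}$$

We now construct the clusters over which the algorithm branches. For an integer $j\ge0$ and nonempty $X\subseteq V$, define
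$$N_j(v):=\{u\in V:\delta(u,v)<2^j\},\qquad \mu_j(X):=\max_{v\in X}|X\cap N_j(v)|.$$
Note that $\mu_j(X)$ is nondecreasing in $X$.

**Lemma 3.** *Given a nonempty $X\subseteq V$ and $j\ge0$, we can compute in polynomial time a family $\mathcal C_j(X)$ of at most $|X|$ nonempty subsets of $X$, called clusters, such that:*

(a) *every cluster has $\delta$-diameter less than $2^{j+2}$;*

(b) *every $j$-route in $X$ lies in some cluster;*

(c) $\displaystyle\sum_{Y\in\mathcal C_j(X)}|Y|\,\mu_j(Y)\le|X|\,\mu_{j+1}(X)$.

*Proof.* Start with $R:=X$. While $R\neq\emptyset$, choose $v\in R$ for which the *core* $K:=R\cap N_j(v)$ is largest, record the cluster $Y:=R\cap N_{j+1}(v)$, and delete $K$ from $R$. The cores are nonempty and partition $X$.

Property (a) follows from the triangle inequality.

For (b), let $P$ be a $j$-route in $X$, and consider the first step whose core meets $P$. At the start of this step $P\subseteq R$. Some vertex of $P$ is at distance less than $2^j$ from $v$, so every vertex of $P$ is at distance less than $2^{j+1}$ from $v$. Hence $P\subseteq Y$.

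For (c), in each step we have $|Y|\le\mu_{j+1}(X)$. By the choice of $v$ we also have $\mu_j(Y)\le\mu_j(R)=|K|$. Multiply these two bounds and sum over the steps, using $\sum|K|=|X|$. $\square$

The following procedure looks for a route in $X$ with large gain over a nonempty set $S$ of vertices already chosen.

> $\mathrm{Search}(X,j,S)$
>
> If $j=0$, return a single vertex $v\in X$ maximizing $g(\{v\}\mid S)$.
>
> Otherwise compute, for each $Y\in\mathcal C_j(X)$,
> $$A_1:=\mathrm{Search}(Y,j-1,S),\qquad A_2:=\mathrm{Search}(Y,j-1,S\cup A_1).$$
> Among the concatenations $A_1A_2$ so obtained, return one maximizing $g(A_1\cup A_2\mid S)$.

**Lemma 4.** *For nonempty $X,S\subseteq V$ and $j\ge0$, the call $\mathrm{Search}(X,j,S)$ returns a route $A$ in $X$, and:*

(a) *$A$ has length at most $4j\,2^j$;*

(b) *$g(P\mid S)\le(j+1)\,g(A\mid S)$ for every $j$-route $P$ in $X$;*

(c) *the recursion tree has at most $2^j\,|X|\,\mu_{j+1}(X)$ leaves.*

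*Proof.* We use induction on $j$. A $0$-route visits only one vertex, so all three claims hold for $j=0$. Let $j\ge1$.

(a) The two halves of $A$ lie in a common cluster. By Lemma 3(a), the length of $A$ is at most
$$2\cdot4(j-1)2^{j-1}+2^{j+2}=4j\,2^j.$$

(b) Let $P_1$ be the longest prefix of $P$ that is a $(j-1)$-route, and let $P_2$ be the sequence of remaining terms. If none remain, put $P_2:=P_1$. Otherwise $P_1$ together with the step into $P_2$ has length at least $2^{j-1}$. In either case $P_2$ is a $(j-1)$-route as well.

By Lemma 3(b), some cluster $Y$ contains $P$. Let $A_1,A_2$ be the routes computed for $Y$. Then
$$
\begin{aligned}
g(P\mid S)&\le g(A_1\cup P_1\cup P_2\mid S)\\
&=g(A_1\mid S)+g(P_1\mid S\cup A_1)+g(P_2\mid S\cup A_1\cup P_1)&&\text{(by (2))}\\
&\le g(A_1\mid S)+g(P_1\mid S)+g(P_2\mid S\cup A_1)&&\text{(by monotonicity)}\\
&\le g(A_1\mid S)+j\,g(A_1\mid S)+j\,g(A_2\mid S\cup A_1)&&\text{(by induction)}\\
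&\le(j+1)\,g(A_1\cup A_2\mid S)&&\text{(by (2))}.
\end{aligned}
$$
The returned route $A$ gains at least as much as $A_1A_2$.

(c) There are two calls per cluster. By induction and Lemma 3(c), the number of leaves is at most
$$2\sum_{Y\in\mathcal C_j(X)}2^{j-1}|Y|\,\mu_j(Y)\le2^j\,|X|\,\mu_{j+1}(X).\qquad\square$$

We can now describe the trial for the pair $(r,L)$. Put
$$h:=\lceil\log(4n)\rceil,\qquad t:=(h+1)\,\lceil\log(3n/\epsilon)\rceil,$$
so that $4n\le2^h<8n$. Starting from $S_0:=\{r\}$, compute
$$Q_i:=\mathrm{Search}(N_h(r),\,h,\,S_{i-1}),\qquad S_i:=S_{i-1}\cup Q_i\qquad(i=1,\dots,t).$$
Join consecutive terms of the route $rQ_1\cdots Q_t$ by $\ell$-shortest paths in $G$. The result of the trial is a spanning tree $T$ of the union of these paths.

**Lemma 5.** *In a trial satisfying (1), we have $\operatorname{median}_d(T)\le(1+\epsilon)B$ and $c(T)\le32(2h+1)\,t\cdot\mathrm{OPT}$.*

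*Proof.* By (1), $\ell(T^*)\le(n-1)+n<2n$. A traversal $P$ of $T^*$ that starts at $r$ and uses each edge twice therefore has length less than $4n\le2^h$. Thus $P$ is an $h$-route in $N_h(r)$.

Since $F(S_{i-1}\cup P)\le F(P)\le1$, we have $g(P\mid S_{i-1})\ge F(S_{i-1})-1$. Lemma 4(b) now gives
$$F(S_i)-1\le\Bigl(1-\frac1{h+1}\Bigr)\bigl(F(S_{i-1})-1\bigr).$$
As $(1-\frac1{h+1})^{h+1}\le\frac12$ and $F(S_0)\le3n$, the choice of $t$ yields $F(S_t)\le1+\epsilon<3$. So no term $p(w,S_t)$ reaches the cap $3$. Hence $\min_{v\in S_t}d(w,v)=B\,p(w,S_t)$ for every $w$, also when $B=0$. Because $T$ contains $S_t$,
$$\operatorname{median}_d(T)\le B\,F(S_t)\le(1+\epsilon)B.$$

Each $Q_i$ has length at most $4h\,2^h$ by Lemma 4(a). The step leading into $Q_i$ joins two vertices of $N_h(r)$, so it has length less than $2\cdot2^h$. Therefore $\ell(T)\le(4h+2)\,t\,2^h$, and
$$c(T)\le\frac Ln\,\ell(T)\le8(4h+2)\,t\,L\le32(2h+1)\,t\cdot\mathrm{OPT}.\qquad\square$$

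**Theorem 6.** *For $0<\epsilon\le1$, BCCMED has a deterministic $(1+\epsilon,\ O(\log^2n\,\log(n/\epsilon)))$-approximation algorithm whose running time is polynomial in the input size and $\log(1/\epsilon)$.*

*Proof.* The case $\mathrm{OPT}=0$ was handled above. Otherwise run all trials, and return the cheapest resulting tree whose total service distance is at most $(1+\epsilon)B$. Lemma 5 gives the guarantee, since $h=O(\log n)$ and $t=O(\log n\,\log(n/\epsilon))$.

There are $O(n\log(2c(E)))$ trials, each with $t$ searches. By Lemma 4(c), the recursion tree of a search has at most $2^hn^2<8n^3$ leaves. Every inner node has at least two children, so a search makes fewer than $16n^3$ calls. Apart from its recursive calls, each call performs polynomially many operations on rationals of polynomial size. $\square$

**Corollary 7** (Konjevod, Krumke and Marathe [15, Theorem 12]). *For every fixed $\epsilon>0$, BCCMED can be approximated in deterministic polynomial time with performance $(1+\epsilon,\ (1+1/\epsilon)\,O(\log^3m\log\log m))$.*

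*Proof.* Apply Theorem 6 with $\epsilon':=1/\lceil1/\epsilon\rceil\le\min\{1,\epsilon\}$. Since $\log(n/\epsilon')=O((1+1/\epsilon)\log n)$, the cost factor is $(1+1/\epsilon)\,O(\log^3n)$. Finally, $n\le m+1$ because $G$ is connected. $\square$
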